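# The Exact Height of the Curse of Unrolling for Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The derivative of an unrolled algorithm can move far from the true Jacobian before it converges. Existing bounds attribute this curse of unrolling to a term of order $k\rho^k$, whose peak for gradient descent is proportional to the condition number $\kappa$. We determine how far this term can be improved. For strongly convex families with Lipschitz second derivatives, and step sizes bounded away from $2/L$, it can be replaced by its $5/6$-th power. A planar example shows that this exponent is optimal, so the worst-case height of the curse is $\Theta(\kappa^{5/6})$. More generally, we find the worst-case error up to constant factors for every depth, truncation index and initial distance. Additional smoothness lowers the exponent to $3/4$ and no further. At the step size $2/(L+m)$, a three-dimensional example attains the height $\Theta(\kappa)$.

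## 1 Introduction

In hyperparameter optimization and meta-learning, one minimizes an outer loss that depends on a parameter $u$ through the solution of an inner problem,
$$x^\star(u)=\operatorname*{argmin}_{x\in\mathcal X}f(x,u).$$
Gradient-based outer methods need the Jacobian $Dx^\star(u)$. Unrolling approximates it by the derivative of the iterates of an inner solver, most simply gradient descent:
$$x^{(j+1)}(u)=x^{(j)}(u)-\alpha\nabla_xf(x^{(j)}(u),u).\tag{1}$$

The iterates approach $x^\star(u)$ monotonically at a linear rate $\rho$, but the error of their derivatives may first grow. Scieur et al. [12] named this the *curse of unrolling*. Mehmood, Knoll and Ochs [10] explain it by a term of order $k\rho^{k+T-1}$, where $T$ iterations are run without differentiation and the next $k$ are differentiated. From this term they infer the roles of smoothness, step size, truncation and warm-starting. As they point out, it is only an upper bound.

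The factor $k$ allows each iteration to push the derivative by a fixed amount in a direction that is barely damped. We show that, away from the largest step sizes, convexity rules this out. Where the objective is nearly minimal and nearly flat, a strong push would contradict convexity at nearby parameters. Table 1 gives the resulting heights.

**Table 1.** Worst-case height of the curse when the smoothness constants and the initial distance equal $1$.

| | $\alpha\le1.99/L$ | $\alpha=2/(L+m)$ |
|---|---|---|
| Previous upper bound [7, 10] | $O(\kappa)$ | $O(\kappa)$ |
| Lipschitz $D\nabla_xf$ | $\Theta(\kappa^{5/6})$ | $\Theta(\kappa)$ |
| Bounded derivatives up to a fixed order $\ge4$ | $\Theta(\kappa^{3/4})$ | open |

### 1.1 Contributions

(i) We improve the curse term for gradient descent to its $5/6$-th power (Theorem 5).

(ii) We construct matching examples in dimension at most two. They determine the worst-case error for all depths and truncation indices (Theorem 8) and the height of the curse (Corollary 9).

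(iii) We show that the optimal exponent for smoother objectives is $3/4$ (Theorem 10).

(iv) We show that the bound of [10] is attained at the step size $2/(L+m)$ (Theorem 11). The step size therefore changes the exponent of the curse.

### 1.2 Related Work

**Convergence of Unrolling:** Asymptotic convergence of derivative iterates goes back to Gilbert [5] and Beck [2]; see [11] for first-order methods. Bounds of order $k\rho^k$ appear in Ablin et al. [1] and Grazzi et al. [7, Proposition 2.1], and the late-start version is in [10]. Zhang and Razaviyayn [14] bound the smoothness of unrolled objectives in several curvature classes. In the convex case these analyses use the contractivity or nonexpansiveness of each step. They do not use a link between the forcing and the damping of the derivative recursion.

**Curse of Unrolling:** Scieur et al. [12] treat quadratics whose Hessian commutes with its derivative. Their upper bound peaks at order $\kappa$ for the step size $2/(L+m)$. Their lower bound concerns the decay rate of the Jacobian error. We know of no earlier matching bounds for the height of the curse on non-quadratic convex families.

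**Truncation:** Truncated differentiation is studied in [13, 3], and its effect on the curse in [10].

**Inequalities for Nonnegative Functions:** Our main lemma adapts the classical arguments of Landau [9] and Glaeser [6], which bound a derivative by the size of a function. Similar estimates for second derivatives of nonnegative functions were used by Fefferman and Phong [4].

### 1.3 Notation

The spaces $\mathcal X$, $\mathcal U$ and their product are Euclidean, and linear maps carry the operator norm. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $a\asymp b$ for $cb\le a\le Cb$, and $t_+=\max\{t,0\}$, $\log_+t=(\log t)_+$.

## 2 Preliminaries

Write $G=\nabla_xf$.

**Assumption 1.** The function $f:\mathcal X\times\mathcal U\to\mathbb R$ is $C^2$. For every $u$ there is $m(u)>0$ such that $m(u)I\preceq\nabla_x^2f(x,u)\preceq LI$ for all $x$. The derivative $DG$ is $M$-Lipschitz on $\mathcal X\times\mathcal U$.

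**Remark 2.** These are the conditions given for gradient descent in the remarks of [10, Section 2]. That paper also assumes that $D_uG$ is bounded. Our upper bounds do not need this, and the examples behind our lower bounds satisfy it.

Fix the parameter $u$ at which we differentiate, and put $m=m(u)$. Throughout,
$$\kappa=L/m\ge2,\qquad0<\alpha\le\frac2{L+m},\qquad\|x^{(0)}-x^\star\|\le R.$$
We set
$$\rho=1-\alpha m\in[\tfrac13,1),\qquad\gamma=\min\{1,2-\alpha L\},\qquad J=Dx^\star(u),\qquad\Lambda=(1+\|J\|^2)^{1/2}.$$
In particular, $\gamma=1$ when $\alpha\le1/L$. Let $H_j=\nabla_x^2f(x^{(j)},u)$ and $B_j=I-\alpha H_j$. Then $\|B_j\|\le\rho$ and $\|x^{(j)}-x^\star\|\le\rho^jR$.

### 2.1 Unrolling with a Late Start

Forward mode started after $T\ge0$ iterations computes
$$\dot X_T^{(k+1)}=B_{T+k}\dot X_T^{(k)}-\alpha D_uG(x^{(T+k)},u).$$
Full unrolling is the case $T=0$ with initial value $Dx^{(0)}(u)$. Truncated reverse mode returns the matrix obtained from the initial value $0$ [8, 10].

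For $k\ge1$ and $K=T+k$, solving the recursion gives
$$\dot X_T^{(k)}-J=B_{K-1}\cdots B_T\big(\dot X_T^{(0)}-J\big)-Z,$$
where
$$Z=\alpha\sum_{j=T}^{K-1}B_{K-1}\cdots B_{j+1}\big(H_jJ+D_uG(x^{(j)},u)\big).\tag{2}$$
The first term decays geometrically, so the curse comes from $Z$.

Define $W(k,T)$ as the supremum of $\|Z\|/\Lambda$ over all dimensions, objectives and initial points with the given $m,L,M,R,\alpha$. The error $\dot e_T^{(k)}=\|\dot X_T^{(k)}-J\|$ satisfies
$$\dot e_T^{(k)}\le\rho^k\dot e_T^{(0)}+\Lambda W(k,T).$$
No smaller number can replace $W(k,T)$, because $\dot e_T^{(k)}=\|Z\|$ when $\dot e_T^{(0)}=0$. We call $\sup_kW(k,T)$ the *height of the curse*.

Our bounds use the quantities
$$\mu=MR\rho^{K-1},\qquad t_n=\min\{\alpha n,1/m\},\qquad N=t_k\mu,\qquad S=t_K\mu.$$

**Proposition 3 ([7, 10]).** $W(k,T)\le\alpha k\mu=\alpha MR\,k\rho^{k+T-1}$.

*Proof.* The map $x\mapsto\nabla^2_xf(x,u)J+D_uG(x,u)$ vanishes at $x^\star$ and is $M\Lambda$-Lipschitz. Each term of the sum in (2) thus has norm at most $\Lambda\mu$. ∎

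The cited papers also replace $\|J\|$ by an a priori estimate. We compare with the sharper form above.

## 3 The Height of the Curse

### 3.1 An Improved Upper Bound

Let $\xi\in\mathcal X\times\mathcal U$ be a unit vector with $DG(x^\star,u)\xi=0$, that is, a tangent to the graph of the solution map. Put
$$F(y)=f(x^\star+y,u)-f(x^\star,u),\qquad b(y)=DG(x^\star+y,u)\xi.$$
The vector $b$ is the forcing in (2). The next lemma controls it by the optimality gap and the curvature.

**Lemma 4.** Under Assumption 1, for all $y$, all $\|w\|\le1$ and all $\eta,\tau>0$,
$$|\langle b(y),w\rangle|\le\frac1\tau\left(\frac{F(y)}{\eta^2}+\frac{\langle w,\nabla^2F(y)w\rangle}2+\frac{M\eta}6\right)+M\tau(\|y\|+\eta)+\frac{M\eta}2.\tag{3}$$
If $\nabla^3F$ is $M_4$-Lipschitz, then $M\eta/6$ may be replaced by $M_4\eta^2/24$. In either case, $\|b(y)\|\le2(LM\|y\|)^{1/2}$.

*Proof.* See Appendix A.1.

Along gradient descent, both the gap and the curvature term in (3) have sums bounded independently of $k$. Optimizing $\eta$ and $\tau$ gives the following result.

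**Theorem 5 (Sublinear Curse).** Under Assumption 1, $W(k,T)\le C\gamma^{-1}N^{5/6}$. In particular,
$$\dot e_T^{(k)}\le\rho^k\dot e_T^{(0)}+\frac{C\Lambda}\gamma\big(\alpha MR\,k\rho^{k+T-1}\big)^{5/6}.$$

*Proof.* See Appendix A.2.

**Remark 6.** The theorem needs information about neighboring parameters. At $u=0$, both
$$\tfrac12(m+u)x^2\qquad\text{and}\qquad\tfrac12\big(m+\tfrac m2\sin(2u/m)\big)x^2$$
give $|Dx^{(k)}|=\alpha Rk\rho^{k-1}$ from $x^{(0)}=R$. The first is a ridge penalty that loses convexity for $u<-m$. The second stays convex, but $DG$ is Lipschitz only in $x$.

### 3.2 A Matching Construction

The hard example is a narrow valley whose minimizer does not depend on $u$. The iterates travel slowly along its floor, where the parameter exerts a transverse force of order $a$ and there is almost no transverse curvature. The difficulty is to cancel this force at the minimizer while keeping convexity for every $u$.

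**Lemma 7.** There are absolute constants $c_1,c_2,c_3\in(0,1]$ with the following property. Let $0<a\le\delta\le1$ and $\sigma\in[0,1]$. Let $\chi:\mathbb R\to[0,2\delta^2]$ be smooth, with
$$|\chi'|\le2,\qquad\chi(s)\ge a^2\ \text{ for }|s|\ge\sigma,\qquad\chi(s)\ge\delta^2\ \text{ for }|s|\ge1.$$
Then there is a $C^\infty$ function $g(x,u)$ of $x=(r,s)\in\mathbb R^2$ and $u\in\mathbb R$ such that:

(i) $0\preceq\nabla_x^2g\preceq\delta^2I$, the map $D\nabla_xg$ is bounded and $1$-Lipschitz, and $\nabla_xg(0,u)=0$ for all $u$.

(ii) For $r\ge2$ and $s=u=0$,
$$\nabla_xg=(c_1a^2\sigma^2,0),\qquad\nabla_x^2g=\operatorname{diag}(0,c_2\chi(0)),\qquad\partial_u\nabla_xg=(0,c_3a).$$

(iii) For $\delta=1$ and fixed $\chi$ with bounded derivatives, every derivative of $\nabla_xg$ of positive order is bounded uniformly in $a$ and $\sigma$.

*Proof.* See Appendix A.3.

Informally, a Lipschitz Hessian needs a width $\sigma\approx a^2$ to reach the curvature $a^2$. The valley floor then has slope $a^2\sigma^2\approx a^6$. For the iterates to stay on it for $k$ unit steps, we take $a\approx k^{-1/6}$, and the accumulated force is $ka\approx k^{5/6}$.

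**Theorem 8 (Exact Order of the Error).** Define
$$\Omega_1=\min\big\{N,\ NS^{-1/6}+N^{1/2},\ (Lt_kN)^{1/2}\big\},\qquad\Omega_2=\mu\min\Big\{\alpha k,\ \frac1m\log_+\frac m\mu\Big\}.$$
For all $k\ge1$ and $T\ge0$,
$$c(\Omega_1+\Omega_2)\le W(k,T)\le C\gamma^{-1}(\Omega_1+\Omega_2).$$
The lower bound is attained in dimension at most two, with a scalar parameter, a constant initialization and $x^\star\equiv0$.

*Proof.* See Appendices A.2 and A.4.

The term $\Omega_2$ never exceeds $1$ and describes the final convergence phase. The transient is described by $\Omega_1$.

**Corollary 9 (Height of the Curse).** Let $\nu=MR\rho^T/m$ and $\omega(\nu)=\min\{\nu,\nu^{5/6},(\kappa\nu)^{1/2}\}$. Then
$$c\,\omega(\nu)\le\sup_kW(k,T)\le C\gamma^{-1}\omega(\nu).$$
In particular, for $MR=L$, $T=0$ and any $\alpha\le1/L$, the height is of order $\kappa^{5/6}$.

*Proof.* See Appendix A.5.

## 4 Factors Governing the Exponent

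### 4.1 Smoothness of the Objective

One more derivative in $x$ lowers the exponent. Further derivatives, even in both variables, do not.

**Theorem 10 (Smoother Objectives).**

(i) Suppose that Assumption 1 holds and $\nabla_x^3f(\cdot,u)$ is $M_4$-Lipschitz. Then
$$\|Z\|\le C\gamma^{-1}\Lambda\big((1+M_4R/M)N\big)^{3/4}.$$

(ii) For each $p\ge3$ there is $c(p)>0$ with the following property. Let $L=R=1$ and $1\le\alpha k\le\kappa$. There is a $C^\infty$ objective on $\mathbb R^2\times\mathbb R$ satisfying Assumption 1, with $x^\star\equiv0$ and $\|D^iG\|\le1$ for $2\le i\le p$, for which a constant initialization gives
$$\|Dx^{(k)}(0)\|\ge c(p)(\alpha k)^{3/4}.$$

*Proof.* See Appendix A.6.

### 4.2 Step Size

At $\alpha=2/(L+m)$ we have $\gamma\asymp1/\kappa$, and Theorem 5 gives no improvement when $MR=L$. None is possible. At this step size the iterates can oscillate for a long time while the optimality gap stays large.

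**Theorem 11 (Optimal Step Size).** Let $L=M=R=1$ and $\alpha=2/(L+m)$. Then $W(k,T)\ge ck$ whenever $T+k\le c\kappa$. One objective on $\mathbb R^3\times\mathbb R$ attains this bound for all such $k,T$. It is $m$-strongly convex for every $u$, its parameter enters only through a linear term, and its solution map is $3$-Lipschitz.

*Proof.* See Appendix A.7.

Smaller steps are reported to soften the curse in [10, 12]. Our results quantify this in the worst case with $MR=L$. Passing from $2/(L+m)$ to $1.99/L$ lowers the height by a factor of order $\kappa^{1/6}$. Any further reduction of the step size gains at most a constant factor.

## 5 Consequences for Truncation and Warm-Starting

Let $\alpha\le1/L$ in this section.

**Required truncation.** By Corollary 9, the height is $O(1)$ if and only if $R\rho^T=O(m/M)$. The sufficient condition that follows from [10] is therefore also necessary. A warm start without truncation must lie within distance $O(m/M)$ of the solution. When $MR\le L$, the height decreases like $\rho^{5T/6}$ until this threshold is reached, and like $\rho^T$ afterwards.

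**Early truncation.** Let $L=M=R=\alpha=1$ and $T+k\le\kappa$. Proposition 3 gives a bound of order $k$ regardless of $T$, whereas Theorem 8 gives
$$W(k,T)\asymp\frac{k}{(T+k)^{1/6}}+\sqrt k.$$
A late start thus gives a polynomial gain while $\rho^T$ is still close to $1$.

## 6 Conclusion

For gradient descent on convex families, the known curse term is sharp at the step size $2/(L+m)$ and polynomially too large for step sizes bounded away from $2/L$. In the latter case the exact exponent is $5/6$ for Lipschitz second derivatives and $3/4$ for smoother objectives. For smoother objectives at the step size $2/(L+m)$, our results place the exponent between $3/4$ and $1$, and its value remains open.

## A Proofs

### A.1 Proof of Lemma 4

For $t\in\mathbb R$ define
$$\phi_t(y)=f\big((x^\star+y,u)+t\xi\big)-f\big((x^\star,u)+t\xi\big),\qquad G_t=\nabla\phi_t,\qquad P=\partial_t\phi_t\big|_{t=0}.$$
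Then $\phi_0=F$, $P(0)=0$ and $\nabla P=b$. Since $DG$ is $M$-Lipschitz, so is $b$, and
$$\|G_t(y)-G_0(y)-tb(y)\|\le Mt^2/2.\tag{4}$$
As $G_0(0)=b(0)=0$, this gives $\|G_t(0)\|\le Mt^2/2$. Convexity of $\phi_t$ and integration of (4) along $[0,y]$ now yield
$$-\tfrac M2t^2\|y\|\le\langle G_t(0),y\rangle\le\phi_t(y)\le F(y)+tP(y)+\tfrac M2t^2\|y\|.$$
Using both signs of $t$, we obtain
$$|P(y)|\le F(y)/t+Mt\|y\|\qquad(t>0).\tag{5}$$

Taylor's theorem gives
$$2\eta|\langle b(y),w\rangle|\le|P(y+\eta w)|+|P(y-\eta w)|+M\eta^2,$$
$$F(y+\eta w)+F(y-\eta w)\le2F(y)+\eta^2\langle w,\nabla^2F(y)w\rangle+M\eta^3/3.$$
Apply (5) at $y\pm\eta w$ with $t=\tau\eta$, and divide by $2\eta$. This proves (3). If $\nabla^3F$ is $M_4$-Lipschitz, the cubic Taylor terms cancel and the last remainder becomes $M_4\eta^4/12$.

Finally, $\|G_{\pm t}(y)-G_{\pm t}(0)\|\le L\|y\|$. Four applications of (4) give $2t\|b(y)\|\le2L\|y\|+2Mt^2$. Optimizing over $t>0$ proves the last claim. ∎

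### A.2 Proof of Theorem 5 and of the Upper Bound in Theorem 8

Let $\ell=\lfloor1/(\alpha m)\rfloor\ge1$. Then
$$\frac1{2m}\le\alpha\ell\le\frac1m,\qquad\rho^{\ell-1}\ge\frac13,\qquad\rho^\ell\le\frac23.\tag{6}$$
Since $S\ge N$ and $t_k\le1/m$, we always have $\Omega_1\le2\omega(N)$, with $\omega$ as in Corollary 9. If $k>\ell$, then $t_k=t_K=1/m$, so that $S=N=\mu/m$ and $\Omega_1\ge\omega(N)$.

**Step 1: Two summable quantities.** Fix unit vectors $d\in\mathcal U$ and $w\in\mathcal X$, and take $\xi=(Jd,d)/\|(Jd,d)\|$. Set $y_j=x^{(j)}-x^\star$, $p_K=w$ and $p_j=B_jp_{j+1}$. Then $\|p_j\|\le1$, and symmetry of the $B_j$ gives
$$|\langle Zd,w\rangle|\le\Lambda\Sigma,\qquad\Sigma:=\alpha\sum_{j=T}^{K-1}|\langle b(y_j),p_{j+1}\rangle|.$$
From $H_j^2\preceq LH_j$ we get $\|p_j\|^2\le\|p_{j+1}\|^2-\alpha\gamma\langle p_{j+1},H_jp_{j+1}\rangle$. Hence
$$\alpha\sum_{j=T}^{K-1}\langle p_{j+1},H_jp_{j+1}\rangle\le1/\gamma.\tag{7}$$
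The standard inequalities $\|\nabla F(y)\|^2\le L\langle\nabla F(y),y\rangle$ and $F(y)\le\langle\nabla F(y),y\rangle$ give
$$\|y_{j+1}\|^2\le\|y_j\|^2-\alpha\gamma F(y_j).\tag{8}$$
Moreover, $F(y_j)$ is nonincreasing because $\alpha<2/L$.

**Step 2: The case $k\le\ell$.** Here $N=\alpha k\mu$. Let $n=\min\{K,\ell\}\ge k$ and $E=3R\rho^{K-1}$. By (6), we have $\alpha n\ge t_K/2$, and $\|y_j\|\le E$ for $j\ge K-n$. Monotonicity and (8) give
$$\alpha\sum_{j=T}^{K-1}F(y_j)\le\frac kn\,\alpha\sum_{j=K-n}^{K-1}F(y_j)\le\frac{2NE^2}{\gamma S}.$$
Sum (3) with $\eta=\sigma E$, where $0<\sigma\le1$. Using (7) and $\alpha kME=3N$, we find
$$\Sigma\le\frac C\gamma\left[\frac1\tau\Big(\frac N{S\sigma^2}+1+N\sigma\Big)+N(\tau+\sigma)\right].\tag{9}$$
If $S\ge1$, choose $\sigma=S^{-1/3}$ and $\tau=S^{-1/6}+N^{-1/2}$. This gives
$$W(k,T)\le C\gamma^{-1}\big(NS^{-1/6}+N^{1/2}\big).$$
If $S<1$, the same inequality follows from $W(k,T)\le N$, which is Proposition 3. The last claim of Lemma 4 gives $\Sigma\le2\alpha k(3L\mu)^{1/2}\le C(Lt_kN)^{1/2}$. Together,
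$$W(k,T)\le C\gamma^{-1}\Omega_1\le C\gamma^{-1}\omega(N).$$
This proves both upper bounds for $k\le\ell$.

**Step 3: The case $k>\ell$.** Split the sum (2), starting from its end, into windows of length $\ell$; the earliest may be shorter. Window $i\ge0$ ends at index $K-i\ell-1$. Its own value of $N$ is at most $N\rho^{-i\ell}$, and it is followed by $i\ell$ factors $B_j$. Step 2 gives
$$W(k,T)\le\frac C\gamma\sum_{i\ge0}\rho^{i\ell}\,\omega(N\rho^{-i\ell}).\tag{10}$$
Since $\omega(z)\le z^{5/6}$ and $\rho^\ell\le2/3$, the sum is at most $CN^{5/6}$. This proves Theorem 5.

If $N\ge1$, then $\omega(\lambda N)\le\lambda^{5/6}\omega(N)$ for $\lambda\ge1$. The sum in (10) is then at most $C\omega(N)\le C\Omega_1$.

If $N<1$, at most $1+C\log(1/N)$ indices satisfy $N\rho^{-i\ell}\le1$, and each contributes $N$. The other indices contribute at most $N\sum(N\rho^{-i\ell})^{-1/6}\le CN$. Thus
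$$W(k,T)\le C\gamma^{-1}\big(N+N\log(1/N)\big).$$
Here $\Omega_1=N$ and $\Omega_2=\min\{\alpha k\mu,N\log(1/N)\}$. Taking the minimum with Proposition 3 completes the proof. ∎

### A.3 Proof of Lemma 7

Fix smooth functions on $\mathbb R$ as follows.

- $q$ is odd and compactly supported, with $q(s)=s$ on $[-1,1]$.
- $h\ge0$ is supported in $[-3,1]$, with $h(0)=1$ and $h''$ nonincreasing on $[-1,\infty)$.
- $\theta_0$ is convex with $\theta_0'(0)=0$. Its second derivative is supported in $[-4,2]$ and is at least $1$ on $[-3,1]$.
- $\theta_1$ is convex and vanishes on $[0,\infty)$. Its second derivative is supported in $[-4,0]$ and is at least $1$ on $[-3,-1]$.

To obtain $h$, take $\int_r^1(t-r)\exp(-1/(1-t))\,dt$ for $r<1$, extend it by zero, cut it off to the left of $-1$, and normalize.

Let $A\ge1$ bound $q$, $h$ and their first two derivatives in absolute value. Then
$$h'^2\le2Ah\ \text{ on }\mathbb R,\qquad h'^2\le2Ah''\ \text{ on }[-1,1].\tag{11}$$
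The first inequality follows from $0\le h(r)+th'(r)+At^2/2$ for all $t$. The second follows from $|h'(r)|=\int_r^1h''\le2h''(r)$.

Let $\psi''=\chi$ with $\psi'(0)=0$. Put $Q=6A^3$, $U=\delta\sin(u/\delta)$ and $Y=aq(s)-U$, so that $|Y|\le2A\delta$. Define
$$\tilde g=\tfrac12Y^2h(r)+aUs-\tfrac12U^2h'(0)r+Q\big[(U^2+a^2\sigma^2)\theta_0(r)+\delta^2\theta_1(r)+\psi(s)\big].$$
The two terms linear in $x$ ensure that $\nabla_x\tilde g(0,u)=0$.

**Convexity.** The Hessian has entries
$$\tilde g_{rr}=\tfrac12Y^2h''+Q(U^2+a^2\sigma^2)\theta_0''+Q\delta^2\theta_1'',$$
$$\tilde g_{rs}=aYq'h',\qquad\tilde g_{ss}=a^2q'^2h+aYq''h+Q\chi.$$
For $r\notin[-3,1]$ it is diagonal and nonnegative. For $r\in[-3,1]$ we have
$$\tilde g_{rr}\ge\frac{Y^2h'^2}{4A}+Q(U^2+a^2\sigma^2).\tag{12}$$
On $[-1,1]$ this follows from (11). On $[-3,-1]$ it follows from
$$Y^2\Big(\frac{h'^2}{4A}+\frac{|h''|}2\Big)\le3A^3\delta^2\le Q\delta^2\theta_1''.$$

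Suppose that $|s|\le\sigma$. Then $q(s)=s$ and $Y^2\le2(U^2+a^2\sigma^2)$. Hence $\tilde g_{rr}\ge2AY^2$ and $\tilde g_{ss}\ge a^2h$. By (11),
$$\tilde g_{rr}\tilde g_{ss}\ge a^2Y^2h'^2=\tilde g_{rs}^2.$$

Suppose that $|s|\ge\sigma$. If $|s|\le1$, then $q''=0$ and $\tilde g_{ss}\ge Qa^2$. If $|s|\ge1$, then $\tilde g_{ss}\ge(Q-2A^3)\delta^2$. In both cases $\tilde g_{ss}\ge4A^3a^2$, and (12) gives
$$\tilde g_{rr}\tilde g_{ss}\ge A^2a^2Y^2h'^2\ge\tilde g_{rs}^2.$$
Thus $\tilde g(\cdot,u)$ is convex for every $u$.

**Derivative bounds.** Since $a\le\delta$ and $\sigma\le1$, we can write
$$\nabla_x\tilde g=\delta^2\,\Xi(r,s,u/\delta)+(0,Q\psi'(s)),$$
where $\Xi$ and each of its derivatives are bounded uniformly in $a,\delta,\sigma$. Therefore $\|\nabla_x^2\tilde g\|\le C\delta^2$, the first and second derivatives of $\nabla_x\tilde g$ are bounded by $C$, and (iii) holds.

For $r\ge2$ and $s=u=0$, direct differentiation gives
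$$\nabla_x\tilde g=(Q\theta_0'(2)a^2\sigma^2,0),\qquad\nabla_x^2\tilde g=\operatorname{diag}(0,Q\chi(0)),\qquad\partial_u\nabla_x\tilde g=(0,a).$$
Taking $g=c_3\tilde g$ with a sufficiently small absolute $c_3$ proves the lemma. ∎

### A.4 Proof of the Lower Bound in Theorem 8

**Step 1: Rescaling the valley.** Take data as in Lemma 7 that also satisfy
$$\delta^2\le L/\mu,\qquad Sa^2\sigma^2\le1,\qquad N\chi(0)\le1.\tag{13}$$
Let $\lambda=R\rho^{K-1}/3$, so that $M\lambda=\mu/3$, and define
$$f(x,u)=\tfrac m2\|x\|^2+M\lambda^3g(x/\lambda,u/\lambda).\tag{14}$$
Its Hessian in $x$ lies between $mI$ and $(m+L/3)I\preceq LI$, and $DG$ is $M$-Lipschitz. Also $x^\star\equiv0$, so $\Lambda=1$.

Run (1) at $u=0$ from $(R,0)$. By Lemma 7(ii), the iterates are $(\lambda r_j,0)$, with
$$r_{j+1}=\rho r_j-\alpha\mu c_1a^2\sigma^2/3$$
as long as $r_j\ge2$. By induction, for $j\le K-1$,
$$r_j\ge\rho^jR/\lambda-t_K\mu a^2\sigma^2/3\ge3-\tfrac13.$$
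Lemma 7(ii) therefore applies to every term of (2), and
$$\|Z\|=\frac{c_3a\mu}3\,\alpha\sum_{i=0}^{k-1}\tilde\rho^{\,i},\qquad\tilde\rho=\rho-\frac{\alpha\mu c_2\chi(0)}3.$$
By (13), $\tilde\rho\ge\rho-\alpha/(3t_k)$. Since $\alpha m\le\alpha/t_k\le1$ and $\rho\ge1/3$, we get $\tilde\rho\ge\max\{0,1-2\alpha/t_k\}$. Bernoulli's inequality gives $\tilde\rho^{\,i}\ge1/2$ for $0\le i\le t_k/(4\alpha)$. All these indices are below $k$, so
$$\|Z\|\ge c_3aN/24.\tag{15}$$

**Step 2: The term $\Omega_1$.** For any $0<a\le\delta\le1$, the choice
$$\chi(s)=\frac{2\delta^2s^2}{\delta^4+s^2},\qquad\sigma=a\delta\tag{16}$$
meets the hypotheses of Lemma 7 and has $\chi(0)=0$. It satisfies (13) when
$$a=\delta=\min\{1,S^{-1/6},(L/\mu)^{1/2}\}.$$
A second choice that meets those hypotheses and (13) is
$$a=\delta=\min\{1,N^{-1/2},(L/\mu)^{1/2}\},\qquad\chi\equiv a^2,\qquad\sigma=0.$$
Since $N(L/\mu)^{1/2}=(Lt_kN)^{1/2}$, one of the two choices has $aN\ge\Omega_1/2$. By (15), $W(k,T)\ge c\Omega_1$.

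**Step 3: The term $\Omega_2$.** Now let $\lambda=m/M$, and take a smooth scalar objective with
$$G(x,u)=mx+\frac{m\lambda}4\sin(u/\lambda)\arctan(x/\lambda).$$
Its curvature lies in $[3m/4,5m/4]$ and equals $m$ at $u=0$. The map $DG$ is $M$-Lipschitz, and $x^\star\equiv0$. At $u=0$ the iterates from $R$ are $\rho^jR$, so
$$Z=\frac{\alpha m}4\sum_{i=0}^{k-1}\rho^i\arctan(\mu\rho^{-i}/m).$$
All terms are positive, and each index with $\mu\rho^{-i}\le m$ contributes at least $\alpha\mu/8$. Since $\log(1/\rho)\le3\alpha m$, there are at least $\min\{k,\log_+(m/\mu)/(3\alpha m)\}$ such indices. Hence $W(k,T)\ge\Omega_2/24$. The larger of the two lower bounds proves the claim. ∎

### A.5 Proof of Corollary 9

For every $k$ we have $N\le\nu$, so $\Omega_1\le2\omega(\nu)$. The inequality $\alpha k\rho^{k-1}\le1/m$ gives $\Omega_2\le\nu$. Also $\Omega_2\le(\mu/m)\log_+(m/\mu)\le1$. Thus $\Omega_2\le\min\{\nu,1\}\le\omega(\nu)$.

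Conversely, take $k=\ell+1$. Then $N=\nu\rho^\ell\ge\nu/9$ by (6), so $\Omega_1\ge\omega(N)\ge\omega(\nu)/9$. Both bounds now follow from Theorem 8. ∎

### A.6 Proof of Theorem 10

(i) Put $\bar N=(1+M_4R/M)N$, and first let $k\le\ell$. If $\bar N\le1$, Proposition 3 suffices. Otherwise, repeat the derivation of (9) with the remainder $M_4\eta^2/24$. Since $\alpha kM_4E^2\le9\bar N$ and $N\le S$, we get
$$\Sigma\le\frac C\gamma\left[\frac{\sigma^{-2}+\bar N\sigma^2}\tau+\bar N(\tau+\sigma)\right].$$
Choose $\sigma=\tau=\bar N^{-1/4}$. For $k>\ell$, split into windows as in (10) and use
$$\sum_{i\ge0}\rho^{i\ell}(\bar N\rho^{-i\ell})^{3/4}\le C\bar N^{3/4}.$$

(ii) Use (14) and (16) with $T=0$, $\delta=1$, $a=\sigma=(\alpha k)^{-1/4}$ and some $M\le1$. Then $\mu\le1$ and $S\le\alpha k$, so (13) holds. Since $k\le\ell$, we have $\lambda\in[1/9,1/3]$ and $N\ge\alpha kM/3$.

For $i\ge2$, the map $D^iG$ is $M\lambda^{2-i}$ times the corresponding derivative of $\nabla_xg$. By Lemma 7(iii), we can choose $M$, depending only on $p$, so that $\|D^iG\|\le1$ for $2\le i\le p$. Finally, $Dx^{(k)}(0)=-Z$, and (15) gives the claim. ∎

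### A.7 Proof of Theorem 11

We may assume that $\kappa$ is large, since otherwise the claim is vacuous for small $c$. We differentiate at $u=0$. Replacing $f$, $\alpha$, $x^{(0)}$ by $\beta\lambda^2f(\cdot/\lambda,\cdot/\lambda)$, $\alpha/\beta$, $\lambda x^{(0)}$ preserves $Z$, $J$, $\kappa$, $MR/L$ and the Lipschitz constant of $x^\star$. It therefore suffices to give an example with
$$m=1/(\kappa+1),\qquad L=1-m,\qquad\alpha=2,\qquad M\le1/4,\qquad R=3.$$

**Step 1: A convex function with a flat two-cycle.** For $(v,s)\in\mathbb R^2$ put
$$d(v)=\cos v-\cos1,\qquad n=(-d(v))_+,\qquad\bar s=\min\{|s|,1\},\qquad\bar v=\min\{(|v|-1)_+,1\}.$$
Then $n\le2\bar v$ and $\cos v\ge\frac12-2\bar v$.

Let $\varphi$ be smooth and compactly supported, with $\varphi(t)=t^2$ on $[-1,1]$. Define $V(s,t)=t^3\varphi(s/t)$ for $t>0$, and $V(s,t)=0$ for $t\le0$. This function is smooth away from the origin and positively homogeneous of degree three. It is therefore $C^2$ with Lipschitz Hessian. Its derivatives of order $i\le2$ are bounded by $Ct_+^{3-i}$.

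Let $\psi_1''(s)=\bar s$ and $\psi_2''(v)=\bar v$, with $\psi_i(0)=\psi_i'(0)=0$. For a large absolute constant $Q_1$, set
$$g(v,s)=(1-\cos s)d(v)+V(s,-d(v))+Q_1\big(\psi_1(s)-\psi_2(v)\big).$$
This function is even in $v$ and has a bounded Lipschitz Hessian. Its gradient and Hessian vanish at $(\pm1,0)$.

We have $d\cos s\ge d-4\bar s$. We also have $V_{ss}(s,-d)\ge2n-C\bar s$. Indeed, the left side equals $2n$ when $|s|\le n$, while $n\le2\bar s$ when $|s|>n$. Since $d+2n=|d|$, a sufficiently large $Q_1$ gives
$$g_{ss}\ge|d|+\bar s,$$
$$-g_{vv}\ge(1-\cos s)\cos v-Cn+Q_1\bar v\ge\tfrac12(1-\cos s)+\bar v.$$
Moreover, $|g_{vs}|\le|\sin s|+Cn$. It follows that
$$g_{vs}^2\le C\min\{g_{ss},-g_{vv}\}.\tag{17}$$

Let $f_0=v^2/2+c_0g$ for a small absolute $c_0>0$. We claim that
$$\operatorname{diag}(\tfrac14,0)\preceq\nabla^2f_0\preceq I.\tag{18}$$
In each of the two matrix differences, one diagonal entry is at least $1/2$. The other is $c_0g_{ss}$ or $-c_0g_{vv}$, and the off-diagonal entry is $\pm c_0g_{vs}$. By (17), both determinants are nonnegative for small $c_0$. This proves (18).

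**Step 2: Keeping the cycle under strong convexity.** Adding strong convexity alone would move $v$ away from $\pm1$. We prevent this with a third coordinate $z$.

Let $q_1$ be smooth, odd and compactly supported, with $q_1'(1)=1$ and $|q_1''|\le1/4$. A dilation $\lambda q(\cdot/\lambda)$ of the function from Appendix A.3, with $\lambda$ large, will do. Let $q_2$ be smooth and odd, with $|q_2|\le1$ and $q_2=1$ on $[1,\infty)$. Define
$$\Pi(v,z)=\tfrac12v^2-2q_1(v)q_2(z)+\tfrac12Q_2z^2.$$
Since $\Pi_{vv}\ge1/2$, this function is convex for a large absolute $Q_2$. Its Hessian is bounded and Lipschitz. For $x=(v,z,s)$, set
$$f(x,u)=\tfrac m2\|x\|^2+(1-2m)\big(f_0(v,s)+\tfrac12z^2\big)-m\Pi(v,z)-c_0us.$$
By (18) and convexity of $\Pi$, its Hessian in $x$ is at most $(1-m)I$. It is at least $mI$ once $m\sup\|\nabla^2\Pi\|\le(1-2m)/4$. The Lipschitz constant of $DG$ is at most $C(c_0+m)$, which is below $1/4$ for small $c_0$ and $m$.

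The objective is invariant under $(v,z)\mapsto(-v,-z)$, so $x^\star(u)=(0,0,s^\star(u))$. We have $s^\star(0)=0$. Since $g_{ss}(0,s)\ge1-\cos1$,
$$0<(s^\star)'(u)\le\frac1{(1-2m)(1-\cos1)}\le3.$$

**Step 3: The trajectory.** At $u=0$ and $x=(1,z,0)$ with $z\ge1$,
$$\nabla_xf=\big(1,\ (1-m-mQ_2)z,\ 0\big).$$
Start from $x^{(0)}=(1,2,0)$. By symmetry and induction,
$$x^{(j)}=(-1)^j\big(1,\ 2(1-2m(1+Q_2))^j,\ 0\big)\qquad\text{for }j\le\frac1{4m(1+Q_2)}.$$
In this range the second coordinate has absolute value at least $1$, by Bernoulli's inequality.

Let $e_s=(0,0,1)$. Since $\nabla^2g(\pm1,0)=0$, we have $H_je_s=me_s$ along this trajectory. Thus
$$B_je_s=\rho e_s,\qquad H_jJ+D_uG(x^{(j)},0)=\big(m(s^\star)'(0)-c_0\big)e_s.$$
For $m\le c_0/6$ and $T+k\le c\kappa$, formula (2) gives
$$\|Z\|\ge c_0\sum_{i=0}^{k-1}\rho^i\ge c_0k/3.$$
Since $\Lambda\le\sqrt{10}$, the theorem follows. ∎
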